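\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\catC}{\mathbf{C}}
\newcommand{\MatR}{\mathbf{Mat}_{\mathbb{R}^+}}
\newcommand{\Borel}{\mathbf{BorelProb}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cpy}{\mathrm{copy}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\idcf}{\texttt{id-cf}}
\newcommand{\idgcf}{\texttt{id-gcf}}
\DeclareMathOperator{\norm}{norm}
\DeclareMathOperator{\Do}{do}

\title{\textbf{Complete identification of generalised counterfactuals\\ in string diagrams}}
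\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz and Tull gave an algorithm, \idcf, which rewrites the string diagram of a \emph{counterfactual} in terms of experimental data, and showed it to be sound in every cd-category with effect conditioning. They left open in which categories it is complete, whether the answer depends on how latent common causes are represented, and how to treat general interventions and fuzzy evidence.

Here we give a polynomial-time criterion for counterfactuals with nested and soft interventions and with sharp or fuzzy evidence. It is sound in all of their categories. In those that have finite sets and tests, it is \emph{complete if and only if some finite set carries a normalised state that is not deterministic}. Probabilistic, possibilistic and relational causal models therefore identify exactly the same counterfactuals, whichever latent structure realises the given graph.

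We then turn to \emph{continuous variables}, which the original theorem does not cover. On four variables, a counterfactual accepted by \idcf\ can take opposite values in two models that agree on every experiment. We give a stronger graphical condition that is sound on standard Borel spaces, without assumptions of density or positivity. It is necessary and sufficient for the unnormalised counterfactual to be a Lipschitz function of the experiments, uniformly in the state spaces.
\end{abstract}

\section{Introduction}\label{sec:intro}

A counterfactual relates what happened to an individual to what would have happened to that individual under other interventions. An experiment displays only one of these worlds at a time. The problem of \emph{identification} is to decide which counterfactuals are nevertheless fixed by the causal graph and the outcomes of all experiments.

\paragraph{Counterfactuals in string diagrams.}
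Lorenz and Tull \cite{LT} pose this problem in an arbitrary cd-category with effect conditioning, and prove that their algorithm \idcf\ is sound there. They expect completeness for finite probability and ask which conditions on the category guarantee it. They also ask whether the choice of latent variables behind the bi-directed edges matters, how to identify counterfactuals with general interventions and soft conditioning, and how to include nested counterfactuals and continuous variables.

\paragraph{Prior work.}
For probabilistic models, complete algorithms go back to Shpitser and Pearl \cite{SP}, who build on the factorisation of Tian and Pearl \cite{TP}. Correa, Lee and Bareinboim \cite{CLB} cover nested and conditional counterfactuals over finite variables, and allow for restricted sets of experiments, which we do not. Recent work allows the graph to be known only up to Markov equivalence \cite{MEq}. Soft interventions in a single world are treated in Ref.~\cite{CB} and path-specific policies in Ref.~\cite{SS}. For finite probability, do-interventions and sharp evidence, our first criterion is the consistency condition of Refs.~\cite{SP,CLB}, and our counterexamples adapt the parity constructions of Ref.~\cite{SP}. That only the latent projection matters is known for causal effects \cite{RERS}. Categorical accounts of the identification of causal effects include Refs.~\cite{JKZ,YZ,CL}.

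The difficulties that null sets cause for continuous treatments were analysed by Gill and Robins \cite{GR}; see also Ref.~\cite{Chen}. Stein and Sz\'eles \cite{StS} showed that two equal Borel channels may behave differently when an output is wired to an input, and asked about the consequences for causal inference. Our example below uses their device of an equality test on a uniform variable. Condition numbers for identifying causal effects from observations, with respect to relative errors, are studied in Refs.~\cite{SchS,GKSS}.

\paragraph{This work.}
We strengthen the soundness theorem of Ref.~\cite{LT} in three ways.
\begin{itemize}
\item We extend it to queries with soft interventions, fuzzy evidence and arbitrary wiring between worlds (Thm.~\ref{thm:main}(1)).
\item We prove the converse, for every latent structure, in every category with effect conditioning, finite sets and a possibly biased \emph{coin}. Given finite sets and tests, the coin is also necessary (Thm.~\ref{thm:main}(2),(3)). The result covers both conventions for impossible evidence.
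\item For any mixture of discrete and continuous variables, we characterise the queries that are identified with a uniform Lipschitz bound (Thm.~\ref{thm:stable}). This condition is strictly stronger than that of Refs.~\cite{SP,CLB,LT}, already for ordinary counterfactuals with two worlds.
\end{itemize}

\subsection{Outline and a first example}\label{sec:overview}

Consider the graph in Fig.~\ref{fig:ex}. We have seen $A=0$ and ask what $Y$ would have been had $A$ been $2$.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth]
\node (A) at (0,0.6) {$A$}; \node (X) at (2,0.6) {$X$};
\node (W) at (1,1.9) {$W$}; \node (Y) at (1,3.4) {$Y$};
\draw[->] (A)--(W); \draw[->] (X)--(W); \draw[->] (W)--(Y);
\draw[<->,dashed] (A) to[bend left] (Y);
\draw[<->,dashed] (X) to[bend right] (Y);
\begin{scope}[xshift=6cm,bx/.style={draw,minimum size=5mm},
 dt/.style={draw,circle,inner sep=1.5pt},pt/.style={draw,circle,inner sep=2pt}]
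\node[bx] (l1) at (0,0) {$\lambda_{AY}$}; \node[dt] (c1) at (0,0.7) {};
\node[bx] (l2) at (3,0) {$\lambda_{XY}$}; \node[dt] (c2) at (3,0.7) {};
\node[bx] (fA) at (-1,1.5) {$f_A$}; \node[pt] (e) at (-1,2.4) {$0$};
\node[bx] (fX) at (2,1.5) {$f_X$}; \node[pt] (t) at (1,1.5) {$2$};
\node[bx] (fW) at (1.5,2.5) {$f_W$}; \node[bx] (fY) at (1.5,3.5) {$f_Y$};
\draw (l1)--(c1) (l2)--(c2) (fA)--(e) (t)--(fW) (fX)--(fW) (fW)--(fY) (fY)--(1.5,4.2);
\draw (c1) to[out=160,in=-90] (fA); \draw (c2) to[out=160,in=-90] (fX);
\draw (c1) to[out=80,in=215] (fY); \draw (c2) to[out=80,in=-35] (fY);
\end{scope}
\end{tikzpicture}
\caption{A graph, and the unnormalised diagram of the counterfactual, read upwards.}
\label{fig:ex}
\end{figure}

The mechanisms fall into two groups that share no noise, namely $\{f_A,f_X,f_Y\}$ and $\{f_W\}$. Each group meets at most one wire for each variable, and so can be read off from an experiment. For finite variables this gives
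\begin{equation}\label{eq:ex}
P(Y_{A=2}=y,\,A=0)=\sum_{x,w}P\big(A=0,x,y;\Do(w)\big)\,P\big(w;\Do(A=2,x)\big).
\end{equation}
An extra edge $A\to Y$ would make the first group meet both $0$ and $2$. We call this a \emph{conflict}. After setting up categories and queries in Secs.~\ref{sec:setup} and \ref{sec:queries}, we show in Sec.~\ref{sec:id} that conflicts are exactly the obstruction to identification.

When $X$ and $W$ are continuous there is a second obstruction. The mechanism $f_Y$ can check whether its input equals the noise it shares with $f_X$. A value chosen by an experimenter almost never passes this check, so $f_W$ has to be included in the first group, and a conflict appears. Section~\ref{sec:cont} turns this into a general criterion. The proofs are in the appendices.

\section{The categorical setup}\label{sec:setup}

\subsection{Caps and normalisation}

A \emph{cd-category} is a symmetric monoidal category in which wires can be copied and discarded \cite{CJ}. \emph{Channels} preserve discarding and \emph{deterministic} morphisms preserve copying. For a state $\omega$, let $|\omega|$ be the scalar obtained by discarding it; $\omega$ is \emph{normalised} if $|\omega|=1$. A deterministic state is \emph{sharp}, and a normalised sharp state is a \emph{point}.

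Until Sec.~\ref{sec:cont}, $\catC$ is a cd-category with \emph{effect conditioning}, that is, with cancellative caps and normalisation \cite[Sec.~2]{LT}. We recall the properties that we use. The \emph{cap} is a symmetric effect on $X\otimes X$, compatible with $\otimes$, such that $\cp\circ\cpy$ is discarding and
\[
(\id\otimes\cp)\circ(\cpy\otimes\id)=(\cp\otimes\id)\circ(\id\otimes\cpy).
\]
We write $[a=b]$ for the cap applied to wires $a,b$. The displayed equation is a \emph{substitution rule}: in the presence of $[a=b]$, a further use of $a$ may be replaced by a use of $b$. The \emph{density} of $g\colon A\to B$ is the effect $g^\flat(a,b)=[g(a)=b]$ on $A\otimes B$. \emph{Cancellativity} says that $g^\flat$ determines $g$.

For states $\omega,\nu$, including scalars, normalisation satisfies
\begin{equation}\label{eq:norm}
\begin{aligned}
\omega&=|\omega|\cdot\norm\omega, &\qquad \norm(\omega\otimes\nu)&=\norm\omega\otimes\norm\nu,\\
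|\norm\omega|&=\norm|\omega|, & \norm\omega&=|\norm\omega|\cdot\norm\omega .
\end{aligned}
\end{equation}
Moreover $\norm s=s$ for every idempotent scalar $s$.

\subsection{Finite sets and coins}

\begin{definition}
$\catC$ has \emph{finite sets} if for every non-empty finite set $\Omega$ there is an object $\Omega$, with a point $\omega$ for each element, such that for every family $(g_\omega\colon A\to B)_{\omega\in\Omega}$ there is a unique $g\colon\Omega\otimes A\to B$ with $g\circ(\omega\otimes\id)=g_\omega$. It has \emph{tests} if, in addition, for every point $y$ of any object $Y$ there is a deterministic channel $\tau\colon Y\to\{0,1\}$ with $[\tau(a)=1]=[a=y]$.
\end{definition}

The first condition allows definition by cases. Equations between morphisms out of finite sets can then be checked on points. In particular $\otimes$ acts on finite sets as the product, and functions between them define deterministic channels, compatibly with composition and copying.

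Let $\omega\ne\omega'$ be elements of a finite set and $z=[\omega=\omega']$. Substitution gives $z\cdot\omega=z\cdot\omega'$. Applying an effect with value $s$ at $\omega$ and $1$ at $\omega'$ gives $zs=z$ for every scalar $s$. There is at most one such absorbing scalar, and we call it $\zero$. Each $A\subseteq\Omega$ now has an indicator effect $1_A$ with values $1$ and $\zero$. For a state $\lambda$ of $\Omega$, put $\lambda(A)=1_A\circ\lambda$.

\begin{definition}
A \emph{coin} is a normalised state $\gamma$ of $\{0,1\}$ with $\gamma(\{0\})\,\gamma(\{1\})\neq\zero$.
\end{definition}

We have not assumed that scalars can be added or compared. The following facts take the place of arithmetic. They are proved in App.~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
Suppose that $\catC$ has finite sets, and let $\lambda,\lambda'$ be states of finite sets.
\begin{enumerate}[label=\textnormal{(\alph*)}]
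\item The weights $\lambda(\{\omega\})$ determine $\lambda$. Also $\lambda(\emptyset)=\zero$ and $(\lambda\otimes\lambda')(A\times A')=\lambda(A)\lambda'(A')$.
\item If $A\subseteq B$ and $\lambda(B)=\zero$, then $\lambda(A)=\zero$.
\item If $s^m=\zero$ for a scalar $s$ and some $m\geq1$, then $s=\zero$.
\item For any state $\omega$ and effect $e$, we have $e\circ\omega=\zero$ iff $e\circ\norm\omega=\zero$.
\item $\catC$ has a coin iff some normalised state of a finite set is not sharp.
\end{enumerate}
\end{lemma}

\begin{example}
Let $\mathbb S$ be a non-trivial commutative semiring in which non-zero elements are invertible and $a+b=0$ implies $a=b=0$. Finite matrices over $\mathbb S$ have effect conditioning, with normalisation given by dividing by the total weight whenever it is non-zero. They have finite sets and tests, and a coin with both weights $(1+1)^{-1}$. This includes the category $\MatR$ of finite probability, relations (the Boolean semiring) and quantitative possibility theory (the semiring $(\mathbb R^+,\max,\times)$). Sets and partial functions have all of this structure except a coin.
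\end{example}

\section{Counterfactual queries}\label{sec:queries}

\subsection{Models and experiments}

Let $G$ be an acyclic directed mixed graph (ADMG) with vertices $O$.

\begin{definition}
A \emph{latent structure} for $G$ is a family $\R$ of non-empty subsets of $O$, containing all singletons, such that distinct $X,Y$ lie in a common member iff $X\leftrightarrow Y$. Given objects for the variables $O$, a \emph{functional causal model (FCM)} over $(G,\R)$ consists of an object $U_R$ with a normalised state $\lambda_R$ for each $R\in\R$, and deterministic channels
\[
f_X\colon \Pa(X)\otimes\bigotimes_{R\ni X}U_R\to X \qquad (X\in O).
\]
\end{definition}

\begin{remark}\label{rem:latent}
The rootifications $\rho(G)$ and $\tilde\rho(G)$ of Ref.~\cite{LT} add to the singletons the bi-directed edges and the maximal bi-directed cliques, respectively. Every other DAG with latent projection $G$ is covered too. For each hidden vertex, take the set of observed vertices that it reaches through hidden vertices. Composing the hidden mechanisms gives an FCM over this latent structure. Conversely, every such FCM arises by letting each hidden vertex pass on all of its inputs.
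\end{remark}

For $S\subseteq O$, the \emph{experiment} $q_S=P\big(S;\Do(\Pa(S)\setminus S)\big)$ is the channel that draws the noise and runs the mechanisms of $S$, with their other parents as inputs. Each do-interventional distribution is a marginal of some $q_S$, with unused inputs discarded. The family $(q_S)_S$ is therefore equivalent to the data $P_*(O)$ of Ref.~\cite{LT}.

\subsection{Definition}

We write a string diagram as a list of boxes. A wire used several times is copied, and an unused wire is discarded.

\begin{definition}\label{def:query}
\textnormal{(Query):} A \emph{query} has types, which include $O$, and typed \emph{constants}, which we count among its wires. It consists of a finite list of well-typed instructions of the following forms, and a list of output wires. Here $a$ is a tuple of constants and earlier wires, and $\leftarrow$ introduces a new wire.
\begin{enumerate}[label=\textnormal{(\roman*)}]
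\item $w\leftarrow f_X(a)$, a \emph{mechanism box}, with $a$ of types $\Pa(X)$ and $w$ of type $X$;
\item $w\leftarrow g(a)$, with a \emph{deterministic label} $g$;
\item $w\leftarrow h(a)$, with a \emph{stochastic label} $h$ that occurs only once;
\item $e(a)$, with an \emph{effect label} $e$;
\item $[w=x]$, \emph{sharp evidence}, with $w$ an existing wire and $x$ a constant.
\end{enumerate}
Boxes of kinds \textnormal{(ii)--(iv)} are \emph{known}. An \emph{interpretation} assigns objects to types, points to constants, and deterministic channels, channels and effects to the three kinds of label.

Given also an FCM $\M$ on the objects assigned to $O$, draw each $U_R$ once and copy it to all mechanism boxes that need it. This defines a state $D_\M$ of the outputs. The \emph{counterfactual} is $C_\M=\norm D_\M$.
\end{definition}

\begin{example}
The counterfactuals of Ref.~\cite{LT} use (i) and (v): each world lists the mechanisms once, with constants in place of intervened variables. Their generalised counterfactuals from effects are also queries, provided that the interventions are built from old mechanisms and known channels, as breaking, local, wide local and rewiring interventions are. Wires may cross between worlds. For instance,
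\[
w\leftarrow f_W(a);\quad \tilde w\leftarrow h(w);\quad y\leftarrow f_Y(a',\tilde w);\quad e(w),\qquad\text{with output } y,
\]
combines a nested counterfactual with a soft intervention and fuzzy evidence.
\end{example}

\section{Identification of counterfactuals}\label{sec:id}

\subsection{The problem}

\begin{definition}\label{def:id}
A query is \emph{identifiable} in $\catC$ over $(G,\R)$ if $C_\M=C_{\M'}$ for every interpretation and all FCMs $\M,\M'$ with the same experiments. It is \emph{identifiable where defined} if in the same circumstances
\[
|C_{\M'}|\cdot C_\M=|C_\M|\cdot C_{\M'} .
\]
\end{definition}

In $\MatR$, impossible evidence gives the zero state. The first notion follows Ref.~\cite{LT} in asking the experiments to decide whether this happens. The second is the usual statistical notion, which only compares models in which the evidence is possible.

\begin{remark}
As in Ref.~\cite{SP}, a counterexample may choose the state spaces. No criterion that ignores their sizes can be complete for every fixed choice. For binary $X$, the identity $P(Y_x=y,X=x')=P(Y_x=y)-P(Y=y,X=x)$ identifies a quantity that is not identifiable in general \cite{Pearl}. We will bound the sizes needed, and show in Cor.~\ref{cor:generic} that the counterexamples do not need specially chosen stochastic boxes or effects.
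\end{remark}

\subsection{Simplification and conflicts}

We now allow the output of a box to be a constant $x$. Such a \emph{tested} box stands for the effect $[g(a)=x]$. Apply the following rules, which extend \texttt{simplify-cf} \cite{LT}, for as long as possible.
\begin{enumerate}[label=(S\arabic*)]
\item Remove an instruction $[w=x]$ and rename $w$ to $x$ everywhere.
\item If two boxes have the same mechanism or deterministic label and the same inputs, delete the later one and identify their outputs. If either output is a constant, keep that name.
\item Delete a box whose output is not a constant, is not used by another box and is not an output of the query.
\end{enumerate}
The rules preserve $D_\M$, by substitution, determinism and the channel property respectively. Each shortens the list. If a rule would identify two different constants, the query is \emph{contradictory}. Its evidence is then impossible whenever those constants denote different values, and we exclude this case from now on. Otherwise we reach a \emph{simplified} query, which has two properties.
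\begin{enumerate}[label=(P\arabic*)]
\item Different boxes with the same mechanism or deterministic label have different input tuples.
\item Each non-constant wire is produced by exactly one box, which precedes its uses. It is an input of a later box or an output of the query.
\end{enumerate}

\begin{definition}\label{def:conflict}
Let $Q$ be a simplified query.
\begin{itemize}
\item A wire is \emph{fixed} if it is a constant, or the output of a box with a deterministic label and only fixed inputs. All other wires are \emph{random}.
\item A variable $X\in O$ is \emph{active} if $f_X$ occurs in $Q$. A \emph{district} is a connected component of the bi-directed graph induced on the active variables. We also use the word for its set of mechanism boxes.
\item A set of boxes has a \emph{conflict} if two different wires of the same type are attached to its members, as inputs or outputs.
\item Link two boxes if they share a random wire or a district. The connected components are \emph{blocks}. A block is \emph{visible} if one of its random wires is an output of $Q$.
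\end{itemize}
The \emph{visible part} of $Q$ keeps the outputs, the visible blocks and the boxes producing non-constant fixed wires.
\end{definition}

By (P1), a district without a conflict has one box for each of its variables.

\subsection{The identification algorithm \idgcf}

Let $\widehat D$ be the state obtained by taking all non-constant wires as the outputs. One recovers $D$ from it by copying, discarding and adding constants. If no district has a conflict, we will show that
\begin{equation}\label{eq:formula}
\widehat D^{\,\flat}(w)=\prod_{\text{districts }T}q_T^\flat(w_T)\prod_{\text{known boxes }b}b^\flat(w_b),
\end{equation}
where $w_T$ and $w_b$ are the attached wires, constants included. This determines $\widehat D$ by cancellativity. In a category of matrices, one just sums Eq.~\eqref{eq:formula} over the internal wires, as in Eq.~\eqref{eq:ex}.

\medskip\noindent\rule{\textwidth}{0.03cm}\\
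function \idgcf$(G,Q,P_*(O))$:\\[-0.2cm]
\rule{\textwidth}{0.01cm}\\
INPUT: \textit{ADMG $G$, non-contradictory query $Q$ and the experiments.}\\
OUTPUT: \textit{The counterfactual, the counterfactual where defined, or FAIL.}
\begin{enumerate}
\item \textit{Simplify $Q$ and find its districts and blocks.}
\item \textit{If no district has a conflict, obtain $D$ from Eq.~\eqref{eq:formula} and return $\norm D$.}
\item \textit{If no district in a visible block has a conflict, obtain the state $D_0$ of the visible part from Eq.~\eqref{eq:formula} and return $\norm D_0$, marked `where defined'.}
\item \textit{Otherwise return FAIL.}
\end{enumerate}
\vspace{-0.3cm}\rule{\textwidth}{0.03cm}\medskip

Finding the applicable case and writing down the formula take time polynomial in the sizes of $G$ and $Q$.

\begin{theorem}\label{thm:main}
\textnormal{(Soundness and completeness of \idgcf):} Let $\catC$ be a cd-category with effect conditioning, $\R$ any latent structure for $G$, and $Q$ a simplified query with $k$ wires.
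\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If no district has a conflict, then $Q$ is identifiable and Eq.~\eqref{eq:formula} holds. If no district in a visible block has a conflict, then $Q$ is identifiable where defined and $C_\M=|C_\M|\cdot\norm D_0$.
\item If $\catC$ has finite sets and a coin, each of these conditions is also necessary for its notion of identifiability. Counterexamples exist in which every type is a set with at most $2k+1$ elements and different constants denote different elements.
\item If $\catC$ has finite sets and tests, then absence of conflicts is necessary for identifiability, for all $G$, $\R$ and $Q$, if and only if $\catC$ has a coin.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof:} see App.~\ref{app:main}.\hfill$\square$

\subsection{Consequences}

For the counterfactuals of Ref.~\cite{LT}, districts correspond to their $R$-fragments, and the checks made by \idcf\ amount to absence of conflicts, with wires joined by copy maps counted as one. Theorem~\ref{thm:main} thus gives the completeness of \idcf\ on non-contradictory queries. Since Def.~\ref{def:conflict} mentions neither $\catC$ nor $\R$, it also settles the question of rootification.

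\begin{corollary}
Both notions of identifiability are the same in all cd-categories with effect conditioning, finite sets and a coin, and for all DAGs with latent projection $G$.
\end{corollary}

Effect labels describe soft conditioning in the style of Pearl. Conditioning in the style of Jeffrey \cite{Jacobs,LT} instead makes the evidence wires $B$ outputs, forms the conditional $D|_B$ and applies it to a known state $c$. We regard $c$ as part of the interpretation. The next two results are proved in App.~\ref{app:cors}.

\begin{corollary}\label{cor:jeffrey}
Suppose that $\catC$ has finite sets and a coin. Then $D|_B\circ c$ is identifiable iff the simplified query for $D$ has no district with a conflict.
\end{corollary}

\begin{corollary}\label{cor:generic}
If \textnormal{\idgcf} returns FAIL, there is an interpretation in $\MatR$ of the types, constants and deterministic labels, and a pair of FCMs with the same strictly positive experiments, whose counterfactuals are non-zero and different for Lebesgue-almost every interpretation of the stochastic and effect labels.
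\end{corollary}

\begin{remark}
Different stochastic labels may denote the same channel, so their distinctness does not restrict soundness. It does matter for completeness. Draw $x_1,x_2$ from the same state, and impose $e(f_Y(x_1))$ and $e(f_Y(x_2))$. This has a conflict, but in relations it is equivalent to a single draw and so is identifiable.
\end{remark}

\section{Continuous variables}\label{sec:cont}

We now work in the category $\Borel$ of standard Borel spaces and sub-probability kernels. Its caps are the indicators of diagonals, and they are not cancellative \cite[App.~A]{LT}. The rules (S1)--(S3) remain valid, but absence of conflicts no longer suffices.

\begin{example}\label{ex:borel}
In Fig.~\ref{fig:ex}, let $A\in\{0,1,2\}$, $X,W\in[0,1]$ and $Y\in\{0,1\}$. Let $B$ be a fair bit and $U$ an independent uniform variable on $[0,1]$. For $\theta\in\{0,1\}$ put
\[
A=B,\qquad X=U,\qquad
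W=\begin{cases}X&\text{if }A=2\\0&\text{otherwise,}\end{cases}\qquad
Y=\begin{cases}B\oplus\theta&\text{if }W=U\\0&\text{otherwise.}\end{cases}
\]
In an experiment, $W=U$ has probability zero unless $A$ is set to $2$ and $X,W$ are left alone. In that case $B$ affects only $Y$, which is an independent fair bit unless it is itself set. Hence no experiment depends on $\theta$. Yet the evidence $A=0$ has probability $1/2$, and given this evidence $Y_{A=2}=\theta$ almost surely.
\end{example}

\subsection{Hulls}

Let $Q$ be a simplified query with $k$ wires, and fix $s\geq 2k+1$. Declare each type \emph{discrete} or \emph{continuous}. An interpretation is \emph{admissible} if each discrete type has at most $s$ elements. Continuous types may be arbitrary standard Borel spaces, including finite sets of any size.

\begin{definition}\label{def:hull}
A \emph{path} is a non-empty sequence of boxes in which each box but the last produces a random wire of continuous type that is an input of the next. Two mechanism boxes are \emph{siblings} if their variables are equal or joined by a bi-directed edge.

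The \emph{hull} of a district $T$ is the smallest set of boxes $K\supseteq T$ containing every path that ends in $K$ and starts at a member of $K$ or a sibling of one. A set of boxes is \emph{realisable} if it contains only mechanism boxes and has no conflict.
\end{definition}

Hulls can be computed in polynomial time by repeated reachability searches.

\begin{example}
If all types are discrete, or $G$ has no bi-directed edges and $Q$ has no conflicting district, each hull is just its district. In Ex.~\ref{ex:borel}, the path $f_X,f_W,f_Y$ puts $f_W$ in the hull of $\{A,X,Y\}$, which then has a conflict at $A$. Finally, suppose that $A\to Y$ and $X\leftrightarrow Y$, and that a known policy chooses $A$ from a continuous $X$. The hull of $\{X,Y\}$ is realisable if $A$ is discrete. If $A$ is continuous, it contains the policy and is not realisable.
\end{example}

\subsection{Stable identification}

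Let $\|\mu\|$ be the total mass of the variation of a signed measure, so that two probability measures are at distance at most $2$. Put
\[
d(\M,\M')=\sup_{S\subseteq O}\ \sup_v\ \big\|q_S(\cdot\mid v)-q'_S(\cdot\mid v)\big\| .
\]

\begin{theorem}\label{thm:stable}
\textnormal{(Stable identification):} Let $\R$ be any latent structure for $G$, and let $j$ be the number of random wires of discrete type in $Q$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If every hull is realisable, then for every admissible interpretation and all FCMs $\M,\M'$,
\[
\|D_\M-D_{\M'}\|\ \le\ 2\,|O|\,s^{j}\,d(\M,\M').
\]
In particular, the experiments determine the counterfactual.
\item Otherwise, for every $c>0$ there are an admissible interpretation and FCMs, all on finite sets, with $\|D_\M-D_{\M'}\|>c\,d(\M,\M')$.
\item In case \textnormal{(2)}, suppose also that all types are continuous and that $Q$ has no tested boxes or effects. Then for every $\varepsilon>0$ one can arrange that $d(\M,\M')\le\varepsilon$ and $\|D_\M-D_{\M'}\|\ge2-\varepsilon$.
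\end{enumerate}
\end{theorem}

\noindent\textit{Proof:} see App.~\ref{app:stable}.\hfill$\square$\medskip

With no bounds on any state space, the best Lipschitz constant is therefore either at most $2|O|$ or infinite. When the evidence is possible in both models, part (1) passes to the normalised counterfactual through the elementary bound $\|C_\M-C_{\M'}\|\le2\|D_\M-D_{\M'}\|/|D_\M|$.

\section{Outlook}

\paragraph{Exact identification for continuous variables.}
Realisable hulls are sufficient for identification in $\Borel$, and necessary for a uniform Lipschitz bound. We do not claim that they are necessary for exact identification. Example~\ref{ex:borel} shows that the exact criterion is strictly stronger than absence of conflicts, and we leave its form open.

\paragraph{Other categories and other data.}
Categories without finite sets, such as those whose mechanisms are all linear, lie outside Thm.~\ref{thm:main}(2),(3) and may identify more. It would also be useful to combine both theorems with the restricted sets of experiments of Ref.~\cite{CLB}, where assumptions on supports enter.

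\begin{thebibliography}{99}\small
\bibitem{LT} R.~Lorenz and S.~Tull, ``Causal models in string diagrams,'' arXiv:2304.07638 (2023).
\bibitem{SP} I.~Shpitser and J.~Pearl, ``Complete identification methods for the causal hierarchy,'' \emph{J.~Mach.~Learn.~Res.}~9 (2008).
\bibitem{TP} J.~Tian and J.~Pearl, ``A general identification condition for causal effects,'' \emph{AAAI} (2002).
\bibitem{CLB} J.~D.~Correa, S.~Lee and E.~Bareinboim, ``Nested counterfactual identification from arbitrary surrogate experiments,'' arXiv:2107.03190 (2021).
\bibitem{MEq} ``Counterfactual identification under Markov equivalence,'' arXiv:2612.36892 (2026).
\bibitem{CB} J.~D.~Correa and E.~Bareinboim, ``A calculus for stochastic interventions: causal effect identification and surrogate experiments,'' \emph{AAAI} (2020).
\bibitem{SS} I.~Shpitser and E.~Sherman, ``Identification of personalized effects associated with causal pathways,'' \emph{UAI} (2018).
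\bibitem{RERS} T.~S.~Richardson, R.~J.~Evans, J.~M.~Robins and I.~Shpitser, ``Nested Markov properties for acyclic directed mixed graphs,'' arXiv:1701.06686.
\bibitem{JKZ} B.~Jacobs, A.~Kissinger and F.~Zanasi, ``Causal inference by string diagram surgery,'' \emph{FoSSaCS} (2019).
\bibitem{YZ} Y.~Yin and J.~Zhang, ``Markov categories, causal theories, and the do-calculus,'' arXiv:2204.04821 (2022).
\bibitem{CL} D.~Cakiqi and M.~A.~Little, ``Algorithmic syntactic causal identification,'' arXiv:2403.09580 (2024).
\bibitem{GR} R.~D.~Gill and J.~M.~Robins, ``Causal inference for complex longitudinal data: the continuous case,'' \emph{Ann.~Statist.}~29 (2001).
\bibitem{Chen} L.~Chen, ``Notes on Forr\'e's notion of conditional independence and causal calculus for continuous variables,'' arXiv:2603.24333 (2026).
\bibitem{StS} D.~Stein and M.~Sz\'eles, ``Combs, causality and contractions in atomic Markov categories,'' arXiv:2404.02017 (2024).
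\bibitem{SchS} L.~J.~Schulman and P.~Srivastava, ``Stability of causal inference,'' \emph{UAI} (2016).
\bibitem{GKSS} S.~L.~Gordon, V.~M.~Kumar, L.~J.~Schulman and P.~Srivastava, ``Condition number bounds for causal inference,'' \emph{UAI} (2021).
\bibitem{CJ} K.~Cho and B.~Jacobs, ``Disintegration and Bayesian inversion via string diagrams,'' \emph{Math.~Struct.~Comput.~Sci.}~29 (2019).
\bibitem{Pearl} J.~Pearl, \emph{Causality}, 2nd ed., Cambridge University Press (2009).
\bibitem{Jacobs} B.~Jacobs, ``The mathematics of changing one's mind, via Jeffrey's or via Pearl's update rule,'' arXiv:1807.05609 (2018).
\bibitem{vN} J.~von Neumann, ``Various techniques used in connection with random digits,'' \emph{NBS Appl.~Math.~Ser.}~12 (1951).
\bibitem{Fritz} T.~Fritz, ``A synthetic approach to Markov kernels, conditional independence and theorems on sufficient statistics,'' \emph{Adv.~Math.}~370 (2020).
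\end{thebibliography}

\appendix

\section{Proof of Lem.~\ref{lem:weights}}\label{app:weights}

(a) The weights are the values of $\lambda^\flat$ at points. They determine $\lambda^\flat$, and hence $\lambda$ by cancellativity. Checking on points shows that $1_\emptyset$ is $\zero$ times discarding and that $1_{A\times A'}=1_A\otimes1_{A'}$.

(b) The state $\nu=(\id\otimes1_B)\circ\cpy\circ\lambda$ has $|\nu|=\lambda(B)=\zero$ and $\nu(A)=\lambda(A)$. By Eq.~\eqref{eq:norm}, $\nu(A)=\zero\cdot(\norm\nu)(A)=\zero$.

(c) The scalars $\norm s$ and $\zero$ are idempotent. Thus $\norm s=(\norm s)^m=\norm(s^m)=\zero$, and $s=s\cdot\norm s=\zero$.

(d) Put $t=e\circ\norm\omega$, so that $e\circ\omega=|\omega|\,t$. One implication is now clear. If $|\omega|\,t=\zero$, then $\norm|\omega|\cdot\norm t=\zero$. Multiplying by $t$ gives $\norm|\omega|\cdot t=\zero$, and the left side is $t$ by Eq.~\eqref{eq:norm}.

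(e) If $\gamma$ is sharp, then $\gamma(\{0\})\gamma(\{1\})=(\cpy\circ\gamma)(\{(0,1)\})=\gamma(\emptyset)=\zero$. So a coin is not sharp. Conversely, suppose there is no coin, and let $\lambda$ be a normalised state of $\Omega$ with weights $p_\omega$. Its image under the characteristic function of $\{\omega\}$ is not a coin, so $p_\omega\,\lambda(\Omega\setminus\{\omega\})=\zero$. By (a) and (b), $p_\omega p_{\omega'}=\zero$ for $\omega'\neq\omega$. The states $p_\omega\cdot\lambda$ and $p_\omega^2\cdot\omega$ therefore have the same weights and are equal. Discarding gives $p_\omega=p_\omega^2$. Hence $\lambda\otimes\lambda$ and $\cpy\circ\lambda$ have the same weights, and $\lambda$ is sharp.\hfill$\square$

\section{Proof of Thm.~\ref{thm:main}}\label{app:main}

\subsection{Soundness}

Consider a list of boxes in which every produced wire is an output. Its density attaches $[w=\bar w]$ to each such wire $w$, where $\bar w$ is a new input. By substitution, every other use of $w$ can be replaced by $\bar w$. The density thus becomes the product of the densities of the boxes, still sharing their noise $u$. For an experiment this gives
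\begin{equation}\label{eq:qdens}
q_S^\flat(v)=\Big\langle\prod_{X\in S}\big[f_X(v_{\Pa(X)},u)=v_X\big]\Big\rangle,
\end{equation}
where $v$ ranges over $S\cup\Pa(S)$ and the brackets denote composition with the noise states.

Apply the same argument to $\widehat D$. No $U_R$ feeds two districts, so the bracket splits into one factor per district. Suppose that a district $T$ has no conflict. It then has one box per variable and meets one wire of each type in $T\cup\Pa(T)$. Its factor is Eq.~\eqref{eq:qdens} for $S=T$, with these wires plugged in. This proves Eq.~\eqref{eq:formula}, and cancellativity gives identifiability.

For the second claim, fixed wires carry points, which pass through copy maps. Different blocks share neither random wires nor noise. Hence $D_\M=t_\M\cdot D_0$, where the scalar $t_\M$ comes from the blocks that are not visible. By the first claim, $D_0$ depends only on the experiments. Equation~\eqref{eq:norm} gives
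\[
C_\M=\norm t_\M\cdot\norm D_0=|C_\M|\cdot\norm D_0 .
\]
So $|C_{\M'}|\cdot C_\M$ is symmetric in $\M,\M'$ whenever their experiments agree. This proves (1).

\subsection{Completeness}\label{app:complete}

Let $\gamma$ be a coin, let $T$ be a district with a conflict, and let $\mathcal B$ be its block. We construct one interpretation and four models $\M_\Theta$, indexed by $\Theta\subseteq\{0,1\}$. The query will have two intended runs, $0$ and $1$, of which $\M_\Theta$ forbids those in $\Theta$.

\paragraph{Weights.}
All randomness will come from finitely many copies of $\gamma$, with joint state $\lambda$ on $\Omega=\{0,1\}^m$. Each coin used by a mechanism is private to a variable or belongs to one bi-directed edge, and so can be placed in some $U_R$. All other components will be functions and indicators. Any scalar built from them is therefore $\lambda(A)$, where $A$ is the set of outcomes on which all the indicators hold. We use two facts.
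\begin{enumerate}[label=(W\arabic*)]
\item $\lambda(A)=\zero$ iff $A=\emptyset$. Indeed, the weight of each outcome divides $(\gamma(\{0\})\gamma(\{1\}))^m$, so this follows from Lem.~\ref{lem:weights}(a)--(c). Applied to $\lambda\otimes\lambda$, it also shows that a product of two non-zero scalars of this form is non-zero.
\item $\lambda(\pi A)=\lambda(A)$ for every bijection $\pi$ of $\Omega$ that preserves the number of ones. This follows from Lem.~\ref{lem:weights}(a).
\end{enumerate}
Following von Neumann \cite{vN}, we read a pair of coins as a \emph{trit}: $01$ means $0$, $10$ means $1$, and the other outcomes mean `blank'. Swapping the two coins \emph{flips} the trit, exchanging $0$ and $1$ and fixing blank.

\paragraph{The interpretation.}
Take two symbols $w^0,w^1$ for each random wire $w$, and one symbol $w^0=w^1$ for each fixed wire. Interpret a type as the set of symbols of its wires, together with an element $\bot$. There are at most $2k+1$ elements. Each constant denotes its own symbol.

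For each mechanism, deterministic label or stochastic label, and each $t\in\{0,1\}$, define \emph{table $t$} as follows. For every box with that label, inputs $a$ and output $w$, it has a row $a^t\mapsto w^t$. All other tuples go to $\bot$. This is a function, by (P1) and because stochastic labels occur once.

A deterministic label uses the rows of both tables. Two rows have the same inputs only if these are all fixed, and then their outputs agree. A stochastic label tosses its own coin $t$ and uses table $t$. An effect label is the indicator of the set of all $a^0$ and $a^1$, where $a$ ranges over the input tuples of its boxes.

\paragraph{The models.}
Inactive variables always return $\bot$. Each active variable $X$ has a private coin $t_X$, and each bi-directed edge between active variables has a coin. The mechanism $f_X$ returns $\bot$ unless all these edge coins at $X$ equal $t_X$. If they do, it uses table $t_X$, subject to the requirements below. A failed requirement gives $\bot$.

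\emph{Case A: some $X\in T$ has two boxes}, with input tuples $a\ne a'$. Give $X$ a private trit $r$ and require $r=\epsilon$. Here $\epsilon=1$ if $t_X\in\Theta$ and the input is $(a')^{t_X}$, and $\epsilon=0$ otherwise.

\emph{Case B: each variable of $T$ has one box.} Let $a\neq a'$ be wires of one type $Z$ attached to $T$. At most one of them is the output of a box of $T$. We may thus assume that $a'$ is an input of a box $V'$ of $T$, while $a$ is an input or the output of a box $V$ of $T$. A mechanism box has at most one wire of each type, so $V\ne V'$. Choose a simple bi-directed path $V=V_0,\dots,V_n=V'$ in $T$, with trits $r_1,\dots,r_n$ on its edges. Require
\[
r_1=0\ \text{ at }V_0,\qquad r_i=r_{i+1}\ \text{ at }V_i\quad(0<i<n),\qquad r_n=\epsilon\ \text{ at }V_n,
\]
where $\epsilon=1$ if $t_{V_n}\in\Theta$, and $\epsilon=0$ otherwise.

\paragraph{The experiments agree.}
Fix $S$ and values $v$ of $S\cup\Pa(S)$. By Eq.~\eqref{eq:qdens}, $q_S^\flat(v)=\lambda(A_\Theta)$ in $\M_\Theta$, where $A_\Theta$ is the set of outcomes satisfying $f_X(v_{\Pa(X)},u)=v_X$ for all $X\in S$. Since these scalars determine $q_S$, it suffices to prove $\lambda(A_\Theta)=\lambda(A_\emptyset)$.

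In Case A there is nothing to show if $X\notin S$. Otherwise, flip $r$ exactly on those outcomes with $\epsilon=1$. As $\epsilon$ depends only on $v$ and $t_X$, this is an involution of $\Omega$. It carries $A_\emptyset$ onto $A_\Theta$, and (W2) applies.

In Case B, if $V_n\notin S$ or $v_Z$ is not a symbol of $a'$, then $A_\Theta=A_\emptyset$, because $V_n$ is absent or returns $\bot$ in any case. So suppose that $V_n\in S$ and $v_Z$ is a symbol of $a'$. Then $v_Z$ is neither $\bot$ nor a symbol of $a$. If $V_0\in S$, the truth of its equation is independent of the coins. Indeed, either $a$ is its input and it always returns $\bot$, or $a$ is its output, $V_0=Z$, and it never returns $v_Z$. Now flip all of $r_1,\dots,r_n$ exactly on the outcomes with $\epsilon=1$. This preserves the requirements at the interior vertices and converts $r_n=0$ into $r_n=\epsilon$. So it carries $A_\emptyset$ onto $A_\Theta$, and (W2) applies again.

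\paragraph{The runs of the query.}
Call an outcome \emph{successful} if all tests and effects hold and no output is $\bot$. We claim the following for $\M_\Theta$.
\begin{enumerate}[label=(R\arabic*)]
\item If $t\notin\Theta$, some successful outcome gives every wire $w$ the value $w^t$.
\item For every successful outcome there is $t\notin\Theta$ such that every wire $w$ attached to $\mathcal B$ has the value $w^t$.
\end{enumerate}
For (R1), set all trits to $0$ and all other coins to $t$.

For (R2), a box that receives $\bot$ returns $\bot$, or vanishes if it is an effect. By (P2), any $\bot$ would reach a test, an effect or an output. So no box returns $\bot$. By induction along the list, every wire carries one of its own symbols, and each box uses one of its own two rows, since the symbols identify its input wires. Thus each box $b$ has an index $t_b$ such that all its wires $w$ carry $w^{t_b}$. The same holds for effects. For a box of $f_X$ we take $t_b=t_X$. Boxes sharing a random wire have equal indices. So do the boxes of a district, because of the edge coins. Hence $\mathcal B$ has a single index $t$. If $t\in\Theta$, Case A would need both $r=0$ and $r=1$, and Case B would need $0=r_1=\dots=r_n=1$. This proves (R2).

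\paragraph{The counterfactuals differ.}
Write $D_\Theta,C_\Theta$ for the states given by $\M_\Theta$. Let $e_0$ be the indicator that each output $w$ has the value $w^0$. By (R1), (R2) and (W1),
\begin{equation}\label{eq:strict}
e_0\circ D_\emptyset\ne\zero,\qquad e_0\circ D_{\{0,1\}}=\zero .
\end{equation}
Lemma~\ref{lem:weights}(d) gives $C_\emptyset\neq C_{\{0,1\}}$, so $Q$ is not identifiable.

Now suppose that $\mathcal B$ is visible. Some output is then a random wire of $\mathcal B$, so (R2) gives $e_0\circ D_{\{0\}}=\zero$. By (R1), $e_0\circ D_{\{1\}}$ and $|D_{\{0\}}|$ are the weights of non-empty sets. Thus (W1) gives
\begin{equation}\label{eq:defined}
|D_{\{0\}}|\cdot(e_0\circ D_{\{1\}})\ \ne\ \zero\ =\ |D_{\{1\}}|\cdot(e_0\circ D_{\{0\}}).
\end{equation}
If we had $|C_{\{0\}}|\cdot C_{\{1\}}=|C_{\{1\}}|\cdot C_{\{0\}}$, then multiplying by $|D_{\{0\}}|\,|D_{\{1\}}|$ and using Eq.~\eqref{eq:norm} would give $|D_{\{0\}}|\cdot D_{\{1\}}=|D_{\{1\}}|\cdot D_{\{0\}}$. This contradicts Eq.~\eqref{eq:defined}. So $Q$ is not identifiable where defined, which proves (2).

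\subsection{Necessity of the coin}

Suppose that $\catC$ has finite sets and tests but no coin. Let $G$ consist of $X\to Y$ and an isolated vertex $Z$. The query
\[
[f_Y(x)=y];\quad[f_Y(x')=y'];\quad z\leftarrow f_Z(),\qquad\text{with output }z,
\]
has a conflict. Given any interpretation and FCM, let $\tau,\tau'$ be tests for $y,y'$. The joint state of $\tau(f_Y(x,u))$ and $\tau'(f_Y(x',u))$ is a normalised state of $\{0,1\}^2$, so it is sharp by Lem.~\ref{lem:weights}(e). A sharp state $\omega$ is the product of its marginals, as one sees by marginalising $\cpy\circ\omega=\omega\otimes\omega$. Therefore
\[
D=q_{\{Y\}}^\flat(x,y)\cdot q_{\{Y\}}^\flat(x',y')\cdot q_{\{Z\}},
\]
and the query is identifiable. Together with (2), this proves (3).\hfill$\square$

\subsection{Proofs of Cors.~\ref{cor:jeffrey} and \ref{cor:generic}}\label{app:cors}

For Cor.~\ref{cor:jeffrey}, absence of conflicts determines $D$ and hence $D|_B$. Conversely, use the construction above and let $c$ be the point giving the wires $B$ their values in run $0$. For a point $c$, the state $D|_B\circ c$ is the normalisation of $D$ with $[B=c]$ imposed \cite[Sec.~2.5]{LT}. Equation~\eqref{eq:strict} and Lem.~\ref{lem:weights}(d) show that it differs between $\M_\emptyset$ and $\M_{\{0,1\}}$.

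For Cor.~\ref{cor:generic}, modify $\M_{\{0\}}$ and $\M_{\{1\}}$ using further private noise. Independently for each $X$, with probability $\eta$ replace $f_X$ by a uniformly chosen constant function. The new experiments have densities
\[
\sum_{S'\subseteq S}(1-\eta)^{|S'|}\,q_{S'}^\flat(v)\prod_{X\in S\setminus S'}\frac{\eta}{|X|}.
\]
They still agree, and are strictly positive for $0<\eta<1$. The difference of the outer terms in Eq.~\eqref{eq:defined} is a polynomial in $\eta$ and the entries of the stochastic boxes and effects. Fix $\eta>0$ so small that it remains non-zero at our interpretation. It is then non-zero for almost every choice of these boxes and effects. Wherever it is non-zero, both states are non-zero and their normalisations differ.\hfill$\square$

\section{Proof of Thm.~\ref{thm:stable}}\label{app:stable}

\subsection{Realisable hulls give the bound}

Put $d=d(\M,\M')$, and mark the quantities of $\M'$ with a prime. For each assignment of values to the $j$ random discrete wires, replace these wires by new constants with those values, so that their boxes become tested. Then $D$ is the sum of at most $s^j$ states of this kind. We keep the designation of all other wires as fixed or random, so that paths, hulls and conflicts are unchanged. It suffices to prove the bound $2|O|d$ for each summand, where every random wire is continuous.

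Let $b_1,\dots,b_r$ be the boxes other than effects, in order. Run them all, using independent noise for the stochastic boxes, and record their results. A tested box records its actual result, while later boxes receive its constant. Let $\mu_i$ be the law of the first $i$ results, restricted to the event that the tests among them pass. The state $D$ is obtained from $\mu_r$ by a sub-probability kernel that does not depend on the model. Hence $\|D-D'\|\le\|\mu_r-\mu_r'\|$.

A known box cannot increase $\|\mu_i-\mu_i'\|$. There are at most $|O|$ mechanism boxes, since districts have no conflicts. It remains to show that a mechanism box $b_i$ increases this distance by at most $2d$. Let $T$ be its district and $K$ the hull of $T$.

\paragraph{A kernel for $b_i$.}
Let $u$ be the noise feeding $T$ and $\pi_0$ its law. We recursively define kernels $\pi_l(du\mid h)$, where $h$ lists the inputs and results of the first $l$ boxes of $T$. Given an input $a$ of the next box $f_X$, form the joint law of $u$ and $y=f_X(a,u)$ under $\pi_l(\cdot\mid h)$. Let $\pi_{l+1}(du\mid h,a,y)$ be a conditional law of $u$ given $y$. It can be chosen jointly measurable, since Markov kernels between standard Borel spaces have conditionals \cite[Sec.~11]{Fritz}.

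Consider any network that calls the boxes of $T$ in this order, with inputs computed from their earlier results and from other noise independent of $u$. By induction, $\pi_l$ is the conditional law of $u$ given that other noise and the first $l$ results, because the next input is a function of these. Consequently one kernel $\kappa$ gives the conditional law of the result of $b_i$, given all earlier results, in every such network. It depends only on the inputs of $b_i$ and on the inputs and results of earlier boxes of $T$. If $b_i$ is tested, restrict $\kappa$ to the tested value. Then $\mu_i=\mu_{i-1}\otimes\kappa$, and so
\begin{equation}\label{eq:step}
\|\mu_i-\mu_i'\|\le\|\mu_{i-1}-\mu'_{i-1}\|+\int\|\kappa-\kappa'\|\,d\mu_{i-1}.
\end{equation}

\paragraph{Comparison with experiments.}
Put $K_l=K\cap\{b_1,\dots,b_l\}$. Let $Z$ be the tuple of random wires that enter $K_i$ and are produced outside $K$. For a value $z$ and $l\in\{i-1,i\}$, run only $K_l$, holding $Z$ at $z$. Let $\nu_l^z$ be the law of its results, restricted to the event that its tests pass.

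This is a restriction of an experiment. To see this, let $S$ be the set of variables of $K_l$. Since $K$ is realisable, each variable of $\Pa(S)\setminus S$ has a single wire attached to $K$. That wire is fixed or belongs to $Z$, for otherwise its producer would lie in $K_l$. This specifies an intervention $v$. For a variable in $S$, the unique wire is the output of its own box. On the event that the tests pass, the network therefore solves the same equations as the experiment, and conversely. So $\nu_l^z$ is $q_S(\cdot\mid v)$ restricted to the tested values, and $\|\nu_l^z-\nu_l'^z\|\le d$.

We also have $\nu_i^z=\nu_{i-1}^z\otimes\kappa$, and likewise in $\M'$. Hence, for every $z$,
\begin{equation}\label{eq:kernel}
\int\|\kappa-\kappa'\|\,d\nu^z_{i-1}
=\big\|\nu^z_{i-1}\otimes(\kappa-\kappa')\big\|
\le\|\nu_i^z-\nu_i'^z\|+\|\nu_{i-1}^z-\nu_{i-1}'^z\|\le2d .
\end{equation}

Finally, $Z$ is a function of the noise of those boxes from which a path leads to a producer of $Z$. Such a path extends into $K$ but is not contained in $K$. By Def.~\ref{def:hull}, none of these boxes belongs to $K$ or is a sibling of a member of $K$. Thus $Z$ is independent of the noise feeding $K$. Let $\alpha$ be its law when all tests are ignored. Dropping the tests outside $K$ only increases a measure, so the marginal of $\mu_{i-1}$ on $Z$ and the results of $K_{i-1}$ is at most $\alpha(dz)\,\nu^z_{i-1}$. The kernels $\kappa,\kappa'$ depend only on these coordinates. By Eq.~\eqref{eq:kernel}, the integral in Eq.~\eqref{eq:step} is at most $2d$. This proves (1).

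\subsection{Other hulls give no bound}

If a district has a conflict, the models in Eq.~\eqref{eq:strict} are admissible, have $d=0$ and have different states $D$. So assume that no district has a conflict. Each active variable then has exactly one box. Let $T$ be a district whose hull is not realisable.

\paragraph{Paths.}
Build the hull in steps $K_0=T$ and $K_l=K_{l-1}\cup P_l$. Here $P_l$ is a path ending in $K_{l-1}$, whose first box $z_l$ equals or is a sibling of some $z_l'\in K_{l-1}$. Stop at the first $L\geq1$ for which $K_L$ is not realisable. All $z_l,z_l'$ with $l\le L$ are then mechanism boxes. By induction, each box of $K_l$ starts a path inside $K_l$ that ends in $T$. Prolong $P_l$ inside $K_{l-1}$ so that it ends in $T$, and choose a path $P_l'$ inside $K_{l-1}$ from $z_l'$ to $T$.

\paragraph{The models.}
Fix $N$ and write $[N]=\{1,\dots,N\}$. For each $l$, let $z_l$ and $z_l'$ share a uniform $n_l\in[N]$. Choose a spanning tree of the bi-directed graph on $T$. Each vertex and each edge of this tree has a uniform \emph{guess} in $[N]^L$, and each edge also has a fair bit. All these variables are independent.

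In the model $\M_\theta$, for $\theta\in\{0,1\}$, let $\beta_X$ be the sum modulo $2$ of the edge bits at $X\in T$, with $\theta$ added at one chosen vertex. Then $\beta$ is uniform on the vectors of parity $\theta$. In particular, every proper subvector is uniform, whatever $\theta$ is.

An element of a type is either $\bot$ or a wire of that type, called its \emph{tag}. If the wire is random and continuous, the element also has $2L$ registers with values in $[N]$, one for each $P_l$ and each $P_l'$. Constants denote their own tags. Discrete types have at most $k+1$ elements, so this is admissible.

If the tags supplied to a label are the input wires of a box $b$ with that label, it returns the tag of the output of $b$. Otherwise it returns $\bot$. Effects return $1$ and $0$ in these two cases, and inactive variables return $\bot$. For each of the $2L$ paths through $b$, the box \emph{holds} a number. This is $n_l$ if $b$ starts the path $P_l$ or $P'_l$ in question, and otherwise the content of that path's register on the wire from the preceding box. If its output has registers, $b$ writes these numbers there and fills the others with $1$. A known box never starts a path, so it is interpreted by a function, which is well defined by (P1).

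In addition, $X\in T$ returns $\bot$ unless all of the following hold:
\begin{enumerate}[label=(\alph*)]
\item its guess equals the guesses on its tree edges;
\item for each $P_l$ or $P_l'$ ending at $X$, the number held equals coordinate $l$ of its guess;
\item $\beta_X=0$.
\end{enumerate}
Let $\sigma>0$ be the probability that all guesses agree. Given this event, the common guess $t$ is uniform and independent of $n=(n_1,\dots,n_L)$.

\paragraph{The query.}
Let $E$ be the event that no output is $\bot$. By (P2), $D(E)$ is the probability that no box returns $\bot$. This happens exactly when all guesses agree, $t=n$ and $\beta=0$. Thus
\begin{equation}\label{eq:delta}
D_{\M_0}(E)=\delta:=\sigma N^{-L}2^{1-|T|},\qquad D_{\M_1}(E)=0 .
\end{equation}

\paragraph{The experiments.}
Fix $S$ and an intervention $v$. If $T\not\subseteq S$, only a proper subvector of $\beta$ is used and the models agree. Suppose that $T\subseteq S$. Call the run of the experiment with (c) omitted the \emph{free run}. Let $F$ be the event that no member of $T$ returns $\bot$ in the free run. It depends only on the noise other than the edge bits.

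By induction in a topological order, for every $\beta$ each variable takes either its free value or $\bot$. Outside $F$, some $X\in T$ therefore returns $\bot$ for every $\beta$, and the result does not depend on $\beta_X$. Conditioning on the other noise gives
\[
\|q_S(\cdot\mid v)-q_S'(\cdot\mid v)\|\le2\Pr(F).
\]

Assume that $F$ is non-empty. Call a box \emph{live} if it is the mechanism box of a variable in $S$. On $F$, follow one of our paths backwards in the free run from its last box, which is live and does not return $\bot$. At any such box other than the first, the wire $w$ from its predecessor has some type $X\in O$, and the value of $X$ must have tag $w$. If $X\in S$, the box of $X$ produced that tag. By (P2) it is the predecessor, which is thus live and does not return $\bot$. If $X\notin S$, the predecessor is not live and the register is prescribed by $v$.

It follows that, on $F$, a wholly live path $P_l$ or $P_l'$ has no box returning $\bot$, and delivers $n_l$. Any other of our paths delivers a number depending only on $S$ and $v$.

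If all of $K_L$ were live, none of its boxes would return $\bot$ on $F$. Each wire attached to $K_L$ would then be the tag of the one value that its type takes in the free run. This would make $K_L$ realisable. So there is a least $l\ge1$ for which $K_l$ has a box that is not live. The path $P_l'$ is wholly live and $P_l$ is not. On $F$, all guesses therefore agree, and both $t_l$ and $n_l$ equal a prescribed number. For each $l'\ne l$, the coordinate $t_{l'}$ must equal $n_{l'}$ or a prescribed number, with the alternative fixed by $S$. By independence,
\[
\Pr(F)\le\sigma N^{-2}N^{-(L-1)} .
\]
Hence $d(\M_0,\M_1)\le2\sigma N^{-L-1}=2^{|T|}\delta/N$. By Eq.~\eqref{eq:delta}, $\|D_{\M_0}-D_{\M_1}\|\ge\delta>0$. Taking $N>2^{|T|}c$ proves (2).

\paragraph{Amplification.}
Under the hypotheses of (3), the states $D$ are probability measures. Whether or not a district has a conflict, for every $N$ we have found two models and an event of probability $\delta>0$ in one and $0$ in the other, with $d\le2^{|O|}\delta/N$. Take $m=\lceil\sqrt N/\delta\rceil$ independent copies of each model, with types replaced by their $m$th powers and the query interpreted coordinatewise. The experiments are now products, so they differ by at most
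\[
md\le 2^{|O|}(\sqrt N+1)/N .
\]
The probability that the event occurs in some copy is at least $1-e^{-\sqrt N}$ in one model and $0$ in the other. Letting $N\to\infty$ proves (3).\hfill$\square$

\end{document}
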